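\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{R_{\mathrm{popul}}}
\newcommand{\Rt}{R_{\mathrm{train}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The exact order of the generalization gap of the random projection classification method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thresholding after random projection expands $d$-dimensional data into monomials of degree at most $k$, projects the result on $n$ random lines, and keeps the threshold classifier that does best on $N$ training points. Coupkova and Boutin bounded its generalization gap by $O(\sqrt{\ell/N})$, where $\ell=1+\ln n$. We show that the randomness of the lines makes the gap smaller, and we find its exact order. For every fixed $d$, the worst-case expected gap is of order $\min\{1,\sqrt{D/N}\}$, where
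\[
D=\min\Big\{k^d,\ \ell,\ \big(\ell\,\ln(e+k^{d+1}/\ell)\big)^{d/(d+1)}\Big\}.
\]
Under a logarithmic moment condition, satisfied for example by Gaussian mixtures, the last term becomes $\ell^{d/(d+1)}$. The exponent of $\ln n$ then improves uniformly in $k$. We also prove that, for every distribution, the number of projections needed to come within $\varepsilon$ of the Bayes error stays bounded as $k$ grows. Finally, we show that tuning $n$ alone gives the minimax rate for H\"older regression functions.
\end{abstract}

\section{Introduction}
Suppose that $N$ labeled points of $\R^d$ are to be used to build a binary classifier. One simple procedure is to list all monomials of degree at most $k$ in the features, project this list on $n$ random directions, and select the direction and threshold with the fewest training mistakes. This is the method of \emph{thresholding after random projection} analyzed by Coupkova and Boutin \cite{CB}. They proved that its generalization gap is at most $\sqrt{(8/N)\ln(16nN/\delta)}$ with probability $1-\delta$, and at most $24(\sqrt{\ln n}+1.66)/\sqrt N$ in expectation \cite[Theorems 1 and 2]{CB}. Together with the VC bound for polynomial classifiers, this gives, for fixed $d$, an expected gap of order at most
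\begin{equation}\label{old}
\sqrt{\min\{k^d,\ell\}/N},\qquad \ell=1+\ln n .
\end{equation}
We are not aware of a better order in the literature. These bounds hold for any $n$ directions and do not use the fact that the directions are random.

The first part of this paper uses that fact. Theorem \ref{growth} shows that, on average over the directions, the method produces no more dichotomies than the Sauer--Shelah lemma allows for a class of VC dimension $O(D)$, where $D$ is the quantity in the abstract. In Theorem \ref{upper} we deduce by chaining that the gap is $O(\sqrt{D/N})$ for every distribution. For distributions with a certain finite logarithmic moment, the same theorem gives $O(\sqrt{\ell^{d/(d+1)}/N})$ for all $k$. Theorem \ref{lower} provides matching lower bounds for all $n$, $k$ and $N$, and for each size of the moment. The constants in these results depend on $d$, and on nothing else.

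The second part concerns approximation. The proof of convergence to the Bayes error in \cite[Corollary 4]{CB} assumes class densities and chooses $n$ after $k$. The sufficient number of projections in \cite[Theorem 6]{CB} grows faster than exponentially in the number of monomials. Theorem \ref{approx} shows that, for any distribution, one value of $n$ serves for all large $k$. It follows that the method is universally consistent with no lower bound on the growth of $n$ relative to $k$ (Corollary \ref{consistent}). In Section \ref{smooth} we combine approximation and generalization for smooth regression functions, where the new exponent is the one needed to reach the minimax rate (Theorem \ref{rate}).

\section*{Related works}
\textbf{Classification by random projection.} The closest work is \cite{CB}, whose setting we adopt. Its sequel \cite{CBR} relates the number of random draws to the Rashomon ratio, the probability that a single draw is nearly optimal. In that language, Theorem \ref{approx} bounds the Rashomon ratio from below uniformly in the degree. Ensembles of projected classifiers are studied in \cite{CS}, and error bounds for learning from randomly projected data are given in \cite{KD,KR}.\\
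\textbf{Structured matrices.} Beckermann and Townsend \cite{BT} used rational functions to bound ratios of singular values of structured matrices, including real Vandermonde matrices in one variable. Lemma \ref{decay} carries their idea to several variables, with zeros placed in the manner of Newman \cite{Newman}. The proof of Lemma \ref{patterns} selects a submatrix of maximal volume, as in \cite{GT}. It then describes a labeling through a few points, in the spirit of sample compression \cite{FW}.\\
\textbf{Random polynomials and Gaussian processes.} Krishnapur \cite{Kr} showed that a complex Gaussian power series has $m$ zeros in a fixed smaller disk with probability $e^{-\Theta(m^2)}$. This suggests the complexity $\sqrt{\ln n}$ when $d=1$. Counting zeros does not control dichotomies when $d\ge2$, and our argument is different. The hyperbolic secant covariance in our lower bound is familiar from the study of real zeros \cite{DPSZ}. Our approximation results use a Gaussian shift and a small ball estimate, a standard technique for Gaussian priors \cite{VZ}.\\
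\textbf{Empirical processes.} We use the Sauer--Shelah lemma, symmetrization, Dudley's entropy integral and McDiarmid's inequality in their textbook forms \cite{BLM,Ver}. The passage from dichotomies to packing numbers by subsampling is due to Dudley \cite{Dudley}. We adapt it to a random class.

\section{Preliminaries}
\subsection*{Notation}
The training set consists of $N$ independent copies $(\bs x_i,y_i)$ of a pair $(\bs X,Y)$ with distribution $\nu$ on $\R^d\times\{-1,1\}$. For a classifier $f$, we put $\Rp(f)=P(f(\bs X)\ne Y)$, and $\Rt(f)$ is the fraction of training points that $f$ misclassifies. The Bayes error is $BE=\inf_f\Rp(f)$. We set $\sign(0)=1$ and apply $\sign$ to vectors coordinatewise.

The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$, continued by zeros. They satisfy Weyl's inequality $\sigma_{i+j+1}(\bs V+\bs V')\le\sigma_{i+1}(\bs V)+\sigma_{j+1}(\bs V')$. We write $\binom{N}{\le s}=\sum_{j\le s}\binom Nj$, which is at most $(eN/s)^s$ for $1\le s\le N$. By the Sauer--Shelah lemma, a linear subspace of $\R^N$ of dimension at most $s$ has at most $\binom N{\le s}$ sign vectors. The letters $C_d,c_d$ denote positive constants that depend only on $d$, and $C$ is absolute unless stated otherwise. Their values may change between occurrences.

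\subsection*{Description of the method}
Given integers $n,k\ge1$, the method proceeds as follows:
\begin{itemize}
\item[(1)] map $\bs x$ to $\phi_k(\bs x)=(\bs x^\alpha)_{|\alpha|\le k}\in\R^{\tilde d}$, where $\tilde d=\binom{d+k}{k}$;
\item[(2)] draw $n$ independent uniform directions on $S^{\tilde d-1}$, independently of the data;
\item[(3)] return a classifier $\hat f$ of least training error among all thresholds of the $n$ projections.
\end{itemize}
Rescaling a direction does not change its threshold classifiers. We may therefore use independent standard Gaussian vectors $\bs g^{(1)},\dots,\bs g^{(n)}$ as directions, and the hypothesis set is
\[
\mc F_{n,k}=\big\{\sign\big(\pm\,\bs g^{(j)}\cdot\phi_k(\bs x)+t\big):\ 1\le j\le n,\ t\in\R\big\}.
\]
Its generalization gap is
\[
\Delta_{n,k}=\sup_{f\in\mc F_{n,k}}|\Rp(f)-\Rt(f)|.
\]
This is measurable, since rational $t$ suffice. The set of dichotomies $(f(\bs x_1),\dots,f(\bs x_N))$ with $f\in\mc F_{n,k}$ is denoted by $\mc A_{n,k}(\bs x^N)$.

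\subsection*{The effective dimension}
Let $r(\bs x)\in[0,1]$ be the ratio of the second largest to the largest entry of the list $1,|x_1|,\dots,|x_d|$, and put
\[
\omega(\bs x)=\ln\frac{e}{1-r(\bs x)}\in[1,\infty].
\]
For $\lambda\in[2,\infty]$, let $\mc P_\lambda$ be the set of distributions with $E\,\omega(\bs X)\le\lambda$. In particular, \emph{$\mc P_\infty$ is the set of all distributions}. With $\ell=1+\ln n$, define
\begin{equation}\label{D}
\Lambda=\min\big\{\lambda,\ \ln(e+k^{d+1}/\ell)\big\},\qquad
D_\lambda=D_\lambda(n,k)=\min\big\{k^d,\ \ell,\ (\Lambda\ell)^{d/(d+1)}\big\}.
\end{equation}

The function $r$ comes from a symmetry of the monomials. Let $\Omega_0=[-1,1]^d$, and put $\bs x'=\bs x$ there. For $1\le l\le d$, let $\Omega_l$ consist of the points outside $\Omega_0$ whose first coordinate of largest modulus is $x_l$. On $\Omega_l$ put $x'_l=1/x_l$ and $x'_j=x_j/x_l$ for $j\ne l$. Then $\bs x^\alpha=x_l^k(\bs x')^{\alpha'}$, where $\alpha'$ is $\alpha$ with $\alpha_l$ replaced by $k-|\alpha|$. The map $\alpha\mapsto\alpha'$ is an involution of $\{|\alpha|\le k\}$. Hence there is a permutation matrix $\bs\Pi_l$ such that
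\begin{equation}\label{chart}
\phi_k(\bs x)=x_l^k\,\bs\Pi_l\,\phi_k(\bs x'),\qquad \|\bs x'\|_\infty=r(\bs x')=r(\bs x)\qquad(\bs x\in\Omega_l).
\end{equation}

Every distribution with $\bs X\in[-\frac12,\frac12]^d$ belongs to $\mc P_2$. If $\bs X$ has a density bounded by a multiple of $(1+\|\bs x\|_2)^{-d-1}$, then $\nu\in\mc P_\lambda$ for some finite $\lambda$. Indeed, the Jacobian of $\bs x\mapsto\bs x'$ on $\Omega_l$ has modulus $|x_l|^{-d-1}$, so $\bs X'$ has a bounded density on $[-1,1]^d$, where $\omega$ is integrable. This covers finite mixtures of nondegenerate Gaussians and all bounded densities with compact support.

\section{Generalization properties}
In this section we determine the order of $\Delta_{n,k}$. We first show that the singular values of a matrix of monomials fall by a large factor over a short range of indices, however its rows are rescaled. This forces the signs of a random projection to lie in a small fixed set, except with a probability small enough to survive $n$ draws. Chaining then gives the upper bound, and a construction on a grid gives the lower bound.

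\subsection{Singular values of the extended data}
Put $b=(d+1)2^d$.

\begin{lemma}\label{decay}
Let $m\ge1$ and $\lambda\in[2,\infty]$. There is a positive integer $q\le C_d\,m\min\{\lambda,\ln(e+k/m)\}$ with the following property. Let $\bs x_0,\dots,\bs x_N\in\R^d$ satisfy $\omega(\bs x_i)\le\lambda$, let $w_1,\dots,w_N$ be real, and let $\bs U$ have rows $w_i(\phi_k(\bs x_i)-\phi_k(\bs x_0))$. Then
\[
\sigma_{3bh}(\bs U)\le e^{-m}\sigma_h(\bs U)\qquad\text{for every integer }h\ge q^d .
\]
\end{lemma}
\begin{proof}
Let $\bs V$ have rows $w_i\phi_k(\bs x_i)$, $1\le i\le N$.

\emph{Step 1: points in $[-r,r]^d$, where $0<r<1$.} Put $a=\lceil2m+\ln b\rceil$ and consider the Blaschke product
\[
B(z)=\prod_{j\in\mathbb Z,\ |j|\le\lceil\artanh r\rceil}\Big(\frac{z-\tanh j}{1-z\tanh j}\Big)^{2a},
\qquad\text{of degree } q\le2a\Big(3+\ln\frac{1+r}{1-r}\Big).
\]
At $z=\tanh u\in[-r,r]$, the $j$-th fraction equals $\tanh(u-j)$. One of the fractions thus has modulus at most $\tanh\frac12<\frac12$. Hence $|B|\le4^{-a}\le e^{-2m}/b$ on $[-r,r]$.

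Let $\mc H$ be the Hilbert space of power series in $z_1,\dots,z_d$ with square summable real coefficients. For $J\subseteq\{1,\dots,d\}$, multiplication by $\prod_{j\in J}B(z_j)$ is an isometry $M_J$ of $\mc H$. In one variable, the range of multiplication by $B$ has codimension $q$. Taking tensor products shows that
\[
\prod_{j=1}^d\big(I-M_{\{j\}}M_{\{j\}}^*\big)=I+\sum_{J\ne\emptyset}(-1)^{|J|}M_JM_J^*
\]
has rank $q^d$. The operator $M_J$ preserves the series that have no terms of degree at most $k$. Its adjoint therefore restricts to a contraction $\bs T_J$ of the polynomials of degree at most $k$.

View $\bs V$ as the map $f\mapsto(w_if(\bs x_i))_i$ on these polynomials. Applying the last identity to $f$ and evaluating at the points gives
\[
\bs V=\bs L-\sum_{J\ne\emptyset}(-1)^{|J|}\bs B_J\bs V\bs T_J .
\]
Here $\bs L$ has rank at most $q^d$, and $\bs B_J$ is diagonal with entries $\prod_{j\in J}B(x_{ij})$, so $\|\bs B_J\|\le e^{-2m}/b$. By Weyl's inequality,
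\begin{equation}\label{step1}
\sigma_{q^d+2^dh+1}(\bs V)\le\frac{e^{-2m}}{d+1}\,\sigma_{h+1}(\bs V).
\end{equation}

\emph{Step 2: points in $\Omega_0$.} If $\lambda\le\ln(e+k/m)$, take $r=1-e^{1-\lambda}$. The points lie in $[-r,r]^d$, and $\ln\frac{1+r}{1-r}\le\lambda$.

Otherwise take $r=e^{-m/k}$, so that $\frac{1+r}{1-r}\le1+2k/m$. Then \eqref{step1} applies to the matrix $\bs V'$ with rows $w_i\phi_k(r\bs x_i)$. We obtain $\bs V$ by multiplying the columns of $\bs V'$ by $r^{-|\alpha|}\in[1,e^m]$. Thus $\sigma_j(\bs V')\le\sigma_j(\bs V)\le e^m\sigma_j(\bs V')$ for all $j$.

In both cases $q$ has the stated size, and \eqref{step1} holds with $e^{-m}$ in place of $e^{-2m}$.

\emph{Step 3: arbitrary points.} Write $\bs V=\sum_{l=0}^d\bs V_l$, where $\bs V_l$ keeps the rows with $\bs x_i\in\Omega_l$ and has zeros elsewhere. By \eqref{chart}, Step 2 applies to each $\bs V_l$ after a change of weights and a permutation of columns. Also $\sigma_{h+1}(\bs V_l)\le\sigma_{h+1}(\bs V)$ and $(d+1)(q^d+2^dh)\le2bh$. Weyl's inequality gives $\sigma_{2bh+1}(\bs V)\le e^{-m}\sigma_{h+1}(\bs V)$. Since $\bs U-\bs V$ has rank at most one,
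\[
\sigma_{3bh}(\bs U)\le\sigma_{2bh+2}(\bs U)\le\sigma_{2bh+1}(\bs V)\le e^{-m}\sigma_{h+1}(\bs V)\le e^{-m}\sigma_h(\bs U).\qedhere
\]
\end{proof}

\subsection{Bound on the expected number of dichotomies}
A good low-rank approximation does not by itself determine the signs of a vector, because many coordinates may be tiny. The next lemma overcomes this by using the decay of singular values under \emph{all} row weights.

\begin{lemma}\label{patterns}
Let $\bs U$ be a real matrix with $N$ rows and let $m>0$. Let $h,s$ be positive integers with $s$ even and $2h\le s\le N$. Suppose that $\sigma_{s/2}(\bs W\bs U)\le e^{-m}\sigma_h(\bs W\bs U)$ for every real diagonal matrix $\bs W$. Then there is a deterministic set $\Sigma\subseteq\{-1,1\}^N$ such that, for a standard Gaussian vector $\bs g$,
\[
|\Sigma|\le(eN/s)^{4s},\qquad P\big(\sign(\bs U\bs g)\notin\Sigma\big)\le(eN/s)^{3s}e^{-mh/2}.
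\]
\end{lemma}
\begin{proof}
Put $\bs G=\bs U\bs g$ and $\bs K=\bs U\bs U^\top$, and set
\[
u=mh/s,\qquad T=\sqrt{2(1+u)N/s}.
\]
Call $S\subseteq\{1,\dots,N\}$ \emph{regular} if the principal minor $\det\bs K_S$ is positive. The empty set is regular, with minor $1$. Let $v(i|S)$ be the conditional standard deviation of $G_i$ given $\bs G_S$. It is a deterministic number. For regular $S$ and $i\notin S$ we have $\det\bs K_{S\cup\{i\}}=v(i|S)^2\det\bs K_S$. Call a regular set $S$ \emph{tight} if
\[
|G_i|\le T\,v(i|S\setminus\{i\})\qquad\text{for all }i\in S.
\]
Conditioning on fewer coordinates cannot decrease the variance, so subsets of tight sets are tight.

\emph{Step 1: large tight sets are unlikely.} Fix a regular $S$ with $|S|=s$. Let $\bs A$ be the covariance matrix of $(G_i/v(i|S\setminus\{i\}))_{i\in S}$, with eigenvalues $a_1\ge\dots\ge a_s>0$. The diagonal entries of $\bs A^{-1}$ are the reciprocals of the conditional variances of this vector, so they equal $1$. Thus $\tr\bs A^{-1}=s$, which gives $a_j\ge(s-j+1)/s$ for every $j$.

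Apply the hypothesis with weights $1/v(i|S\setminus\{i\})$ on $S$ and $0$ elsewhere. It yields $a_h\ge e^{2m}a_{s/2}\ge e^{2m}/2$. Therefore
\[
\det\bs A\ge(e^{2m}/2)^h\,s!/s^s\ge e^{2us}(2e)^{-s}.
\]
Bounding the Gaussian density by its maximum, and using $1+u\le e^u$, we get
\begin{equation}\label{bad1}
P(S\text{ is tight})\le\frac{(2T)^s}{(2\pi)^{s/2}\sqrt{\det\bs A}}\le(2T)^se^{-us}\le(8N/s)^{s/2}e^{-us/2}.
\end{equation}

\emph{Step 2: a subspace for each small set.} Fix a regular $S$ with $|S|<s$. Define
\[
\xi_i=\big(G_i-E[G_i\mid\bs G_S]\big)/v(i|S),
\]
with $\xi_i=0$ when $v(i|S)=0$. The covariance matrix of $\bs\xi$ has trace at most $N$. Let $\bs\zeta^S$ be the component of $\bs\xi$ orthogonal to $s$ leading eigenvectors of that matrix. Then
\[
G_i=\tilde G^S_i+v(i|S)\,\zeta^S_i,
\]
where $\tilde{\bs G}^S$ lies in a deterministic subspace $\mc E_S$ of dimension at most $|S|+s\le2s$. The covariance eigenvalues $\mu_j$ of $\bs\zeta^S$ are at most $N/s$, and their sum is at most $N$. Since $(1-y)^{-1/2}\le e^y$ on $[0,\frac12]$,
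\[
E\exp\Big(\frac{s}{4N}\|\bs\zeta^S\|_2^2\Big)=\prod_j\Big(1-\frac{s\mu_j}{2N}\Big)^{-1/2}\le e^{s/2}.
\]
Markov's inequality gives
\begin{equation}\label{bad2}
P\big(\|\bs\zeta^S\|_2^2\ge sT^2\big)\le e^{s/2-s^2T^2/(4N)}=e^{-us/2}.
\end{equation}

Let $\Sigma$ consist of the vectors that differ in at most $s$ coordinates from a sign vector of some $\mc E_S$. Then
\[
|\Sigma|\le\binom N{\le s}\binom N{\le2s}\binom N{\le s}\le\binom N{\le s}^4\le(eN/s)^{4s}.
\]
The union over $S$ of the events in \eqref{bad1} and \eqref{bad2} has probability at most
\[
(eN/s)^s\big((8N/s)^{s/2}+1\big)e^{-us/2}\le(eN/s)^{3s}e^{-mh/2}.
\]

\emph{Step 3: outside this union, $\sign(\bs G)\in\Sigma$ almost surely.} Almost surely $G_i\ne0$ whenever $K_{ii}>0$. Choose a regular set $S$ that maximizes
\[
T^{2|S|}\det\bs K_S\Big/\prod_{i\in S}G_i^2 .
\]
Comparison with the sets $S\setminus\{i\}$ shows that $S$ is tight. No set of size $s$ is tight, so $|S|<s$. Comparison with the sets $S\cup\{i\}$ shows that $|G_i|\ge Tv(i|S)$ whenever $v(i|S)>0$.

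Since $\|\bs\zeta^S\|_2^2<sT^2$, fewer than $s$ indices have $|\zeta^S_i|\ge T$. For every other index, either $v(i|S)=0$ and $G_i=\tilde G^S_i$, or
\[
|G_i-\tilde G^S_i|<Tv(i|S)\le|G_i|.
\]
In both cases $\sign G_i=\sign\tilde G^S_i$. Hence $\sign(\bs G)\in\Sigma$.
\end{proof}

The two lemmas give a Sauer--Shelah bound in expectation, with $D_\lambda$ in the role of the VC dimension.

\begin{theorem}\label{growth}
For all $n,k\ge1$ and $\lambda\in[2,\infty]$ there is an integer $s$ with $3\le s\le C_dD_\lambda$ such that
\[
E\,|\mc A_{n,k}(\bs x^N)|\le(eN/s)^{5s}
\]
for every $N\ge s$ and all fixed points $\bs x_1,\dots,\bs x_N$, not necessarily distinct, with $\omega(\bs x_i)\le\lambda$.
\end{theorem}
\begin{proof}
For $N\ge s\ge3$ we have $(eN/s)^s\ge e^sN/s\ge4N$. Every dichotomy has the form
\begin{equation}\label{dich}
\pm\Big(\sign\big(\bs g^{(j)}\cdot(\phi_k(\bs x_i)-\phi_k(\bs x_l))\big)\Big)_{i\le N},\qquad j\le n,\ l\le N.
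\end{equation}
If $D_\lambda=\ell$, take $s=\lceil\ell\rceil+2$. There are at most $2nN\le(eN/s)^{2s}$ dichotomies. If $D_\lambda=k^d$, take $s=\tilde d+1\le2^{d+1}k^d$ and apply the Sauer--Shelah lemma to the polynomials of degree at most $k$.

In the remaining case, $D_\lambda=(\Lambda\ell)^{d/(d+1)}\le\ell$. Put $m=(\ell/\Lambda^d)^{1/(d+1)}$. Then
\[
(m\Lambda)^d=\ell/m=D_\lambda,
\]
and in particular $m\ge1$. We claim that $\min\{\lambda,\ln(e+k/m)\}\le2\Lambda$. This is clear if $\Lambda=\lambda$. Otherwise $k^{d+1}/\ell\le e^\Lambda$, so $(k/m)^{d+1}\le e^\Lambda\Lambda^d\le e^{(d+1)\Lambda}$ and $\ln(e+k/m)\le\Lambda+\ln2\le2\Lambda$.

The integer $q$ of Lemma \ref{decay} therefore satisfies $q^d\le C_dD_\lambda$. Take $h=\lceil q^d+2\ell/m\rceil$ and $s=6bh\le C_dD_\lambda$. For each $l$, Lemma \ref{decay} shows that the matrix with rows $\phi_k(\bs x_i)-\phi_k(\bs x_l)$ satisfies the hypothesis of Lemma \ref{patterns}. Let $\Sigma_l$ be the resulting set. Up to the overall sign, the number of distinct vectors \eqref{dich} for this $l$ is at most $|\Sigma_l|$ plus the number of $j$ whose vector falls outside $\Sigma_l$. As $ne^{-mh/2}\le1$,
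\[
E\,|\mc A_{n,k}(\bs x^N)|\le2N\Big((eN/s)^{4s}+n(eN/s)^{3s}e^{-mh/2}\Big)\le4N(eN/s)^{4s}\le(eN/s)^{5s}.\qedhere
\]
\end{proof}

\subsection{Bound on the generalization gap by chaining}
We now prove the main upper bound. The case $\lambda=\infty$ makes no assumption on the distribution.

\begin{theorem}\label{upper}
Let $n,k,N\ge1$, $\lambda\in[2,\infty]$ and $\nu\in\mc P_\lambda$. Then
\[
E\,\Delta_{n,k}\le C_d\sqrt{\frac{D_\lambda(n,k)}{N}} .
\]
Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$ over the data and the directions,
\[
\Delta_{n,k}\le C_d\sqrt{\frac{D_\lambda(n,k)}N}+C\sqrt{\frac{\ln(2/\delta)}N}.
\]
\end{theorem}
\begin{proof}
For $0<\varepsilon<1$, let $\mc M(\varepsilon)$ be the largest number of classifiers in $\mc F_{n,k}$ that pairwise disagree on more than $\varepsilon N$ training points. Let $\mc G$ denote the collection of directions. Symmetrization and Dudley's entropy integral give
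\begin{equation}\label{dudley}
E[\Delta_{n,k}\mid\mc G]\le\frac C{\sqrt N}\,E\Big[\int_0^1\sqrt{\ln(2\mc M(\rho^2))}\,d\rho\ \Big|\ \mc G\Big].
\end{equation}

To estimate $\mc M(\varepsilon)$, fix the training set, and write $P'$ and $E'$ for conditional probability and expectation. Put $a=1+(N\lambda)^{-1}\sum_i\omega(\bs x_i)$, with $a=1$ if $\lambda=\infty$. Note that $Ea\le2$. Retain the training points with $\omega(\bs x_i)\le2a\lambda/\varepsilon$. This discards at most $\varepsilon N/2$ points. Let $s$ be the integer of Theorem \ref{growth} for the parameter $2a\lambda/\varepsilon$. By \eqref{D},
\[
s\le C_d(2a/\varepsilon)^{d/(d+1)}D_\lambda .
\]

Let $y\ge e^s$ be an integer and put $M=\lceil4\varepsilon^{-1}\ln y\rceil$, so that $s\le M\le5\varepsilon^{-1}\ln y$. Draw $M$ retained points uniformly with replacement, independently of $\mc G$. Two classifiers that disagree on more than $\varepsilon N$ training points agree on all the drawn points with probability at most $e^{-\varepsilon M/2}\le y^{-2}$. So if $\mc M(\varepsilon)\ge y$, the drawn points carry at least $y$ dichotomies with probability at least $\frac12$. Theorem \ref{growth} and the inequality $ez\le e^z$ yield
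\[
\frac y2\,P'(\mc M(\varepsilon)\ge y)\le\Big(\frac{eM}s\Big)^{5s}\le\Big(\frac{100}\varepsilon\Big)^{5s}\Big(\frac{e\ln y}{20s}\Big)^{5s}\le\Big(\frac{100}\varepsilon\Big)^{5s}y^{1/4}.
\]
Thus $P'(\mc M(\varepsilon)\ge y)\le2(100/\varepsilon)^{5s}y^{-3/4}$. This is trivial for $1\le y<e^s$, and it extends to real $y\ge1$ by rounding up. Integrating the tail gives
\[
E'\sqrt{\mc M(\varepsilon)}\le1+4(100/\varepsilon)^{5s}\le e^{H(\varepsilon)},\qquad
H(\varepsilon)=C_d\,a\,D_\lambda\,\varepsilon^{-d/(d+1)}\ln(200/\varepsilon).
\]

Put $Z_\varepsilon=\max\{0,\frac12\ln\mc M(\varepsilon)-H(\varepsilon)\}$ and $Z=\int_0^1E[Z_{\rho^2}\mid\mc G]\,d\rho$. Then $Ee^{Z_\varepsilon}\le2$, and Jensen's inequality gives $Ee^Z\le2$. Insert $\ln\mc M(\varepsilon)\le2H(\varepsilon)+2Z_\varepsilon$ into \eqref{dudley}. The function $\rho^{-d/(d+1)}\sqrt{\ln(200/\rho^2)}$ is integrable on $(0,1)$, and $D_\lambda\ge1$, so
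\[
E[\Delta_{n,k}\mid\mc G]\le\big(C_d\sqrt{D_\lambda}+C\sqrt Z\big)/\sqrt N .
\]
Since $EZ\le\ln2$, the first claim follows. For the second, $P(Z>\ln(4/\delta))\le\delta/2$. Given $\mc G$, changing one training point changes $\Delta_{n,k}$ by at most $1/N$. By McDiarmid's inequality, $\Delta_{n,k}$ exceeds $E[\Delta_{n,k}\mid\mc G]+\sqrt{\ln(2/\delta)/(2N)}$ with probability at most $\delta/2$.
\end{proof}

\subsection{A matching lower bound}
The order in Theorem \ref{upper} is attained by the very classifier that the method selects.

\begin{theorem}\label{lower}
For all $n,k,N\ge1$ and $\lambda\in[2,\infty]$ there is $\nu\in\mc P_\lambda$ such that
\[
E\big[\Rp(\hat f)-\Rt(\hat f)\big]\ge c_d\min\big\{1,\sqrt{D_\lambda/N}\big\}.
\]
Consequently,
\[
c_d\min\big\{1,\sqrt{D_\lambda/N}\big\}\le\sup_{\nu\in\mc P_\lambda}E\,\Delta_{n,k}\le C_d\min\big\{1,\sqrt{D_\lambda/N}\big\}.
\]
\end{theorem}
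\begin{proof}
We construct a set $\mc X$ of $Q\ge(64d^2)^{-d}D_\lambda$ points with $\omega\le\lambda$, such that each fixed labeling of $\mc X$ is realized by $\mc F_{n,k}$ with probability at least $0.3$. Put $p=D_\lambda^{1/d}$. If $p<32d^2$, the set $\mc X=\{\bs0\}$ works. Assume that $p\ge32d^2$.

\emph{Step 1: parameters.} We have $p\le k$, $p^d\le\ell$ and $p^{d+1}\le\Lambda\ell$. Put
\[
m=\min\Big\{\frac p{16d^2},\frac\ell{p^d}\Big\}\ge1,\qquad q=\Big\lfloor\frac p{32d^2}\Big\rfloor\ge\frac p{64d^2}.
\]
We claim that
\begin{equation}\label{param}
4dmq^d\le\ell,\qquad 1+\frac{2q}m\le\lambda,\qquad\frac{2q}m\le\ln\frac k{4dm}.
\end{equation}
The first inequality follows from $m\le\ell/p^d$. Since $k/m\ge16d^2$, we have $\ln\frac k{4dm}\ge\frac12\ln\frac km\ge1$. If $m=p/(16d^2)$, then $2q/m\le1$, and the other two follow. If $m=\ell/p^d$, then $2q/m\le\Lambda/(16d^2)$, which gives the second. In this case also $\ell=mp^d\ge m^{d+1}$. Hence $\Lambda\le\ln(e+(k/m)^{d+1})\le(d+2)\ln(k/m)$, which gives the third.

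\emph{Step 2: the grid.} Let $t_j=\tanh(j/m)$ and $\mc X=\{t_1,\dots,t_q\}^d$, so $Q=q^d$. As $1-t_j\ge e^{-2j/m}$, we have $\omega\le1+2q/m\le\lambda$ on $\mc X$. Consider the $q\times q$ matrix with entries
\[
A_{ij}=\sqrt{(1-t_i^2)(1-t_j^2)}\sum_{a\ge0}(t_it_j)^a=\sech\frac{i-j}m
=\frac m2\int_\R\sech\Big(\frac{\pi m\theta}2\Big)e^{\mathrm i(i-j)\theta}\,d\theta .
\]
Restricting the integral in the quadratic form to $[-\pi,\pi]$ and using Parseval's identity gives $\bs A\succeq\pi m\sech(\pi^2m/2)\bs I\succeq3e^{-5m}\bs I$.

Let $\bs A'$ keep only the terms with $a<\kappa=\lfloor k/d\rfloor+1$. By \eqref{param}, $\kappa\ge4me^{2q/m}$. The matrix $\bs A-\bs A'$ is positive semidefinite, with trace
\[
\sum_{j=1}^qt_j^{2\kappa}\le\sum_{j=1}^q\exp\big(-8me^{2(q-j)/m}\big)\le\sum_{i\ge0}e^{-8m-16i}\le2e^{-5m}.
\]
Hence $\bs A'\succeq e^{-5m}\bs I$.

Let $\bs\Gamma$ be the covariance matrix of the Gaussian vector
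\[
\Big(\bs g^{(1)}\cdot\phi_k(\bs x)\prod_{l=1}^d\sqrt{1-x_l^2}\Big)_{\bs x\in\mc X}.
\]
Its diagonal entries are at most $1$, so $\det\bs\Gamma\le1$. Every monomial whose exponents are all less than $\kappa$ occurs in $\phi_k$, so $\bs\Gamma\succeq(\bs A')^{\otimes d}\succeq e^{-5dm}\bs I$. The density of the vector at $\bs z$ is therefore at least $(2\pi)^{-Q/2}\exp(-e^{5dm}\|\bs z\|_2^2/2)$. Each orthant has probability at least
\[
(e^{-5dm/2}/2)^Q\ge e^{-4dmQ}\ge e^{-\ell}=1/(en).
\]
So each labeling occurs among the $n$ projections with probability at least $1-e^{-1/e}>0.3$.

\emph{Step 3: the distribution.} Let $\bs X$ be uniform on $\mc X$, and let $Y$ be an independent uniform sign. Every classifier has population error $\frac12$. Also $\Rt(\hat f)\le\frac12$, since both constant labelings are available.

Let $S_{\bs x}$ be the sum of the training labels at $\bs x$. The labeling $\sign(S_{\bs x})$ has training error $\frac12-\frac1{2N}\sum_{\bs x}|S_{\bs x}|$, and it is independent of the directions. With $\theta=N/Q$, we have $ES_{\bs x}^2=\theta$ and $ES_{\bs x}^4\le\theta+3\theta^2$. H\"older's inequality gives $E|S_{\bs x}|\ge\theta/\sqrt{1+3\theta}$. Therefore
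\[
E\big[\Rp(\hat f)-\Rt(\hat f)\big]\ge\frac{0.3}{2\sqrt{1+3N/Q}}\ge0.075\min\big\{1,\sqrt{Q/N}\big\}.
\]
The two-sided estimate follows from Theorem \ref{upper} and $\Delta_{n,k}\le1$.
\end{proof}

\subsection{Comparison with the earlier bounds}
Table \ref{regimes} evaluates \eqref{D}. Without assumptions on the data, the earlier order \eqref{old} is correct for very small and for very large $k$, and it is too large in between. For example, if $d=1$ and $k$ is of order $\ln n$, then \eqref{old} gives $(\ln n)^{1/2}/\sqrt N$. For large $N$, the true worst-case order is $(\ln n\cdot\ln\ln n)^{1/4}/\sqrt N$. For a fixed Gaussian mixture on the line, the expected gap is $O((\ln n)^{1/4}/\sqrt N)$ uniformly in $k$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{cccc}
range of $k$ & earlier bound & all distributions & fixed $\lambda<\infty$\\ \hline
$k\le\ell^{1/(d+1)}$ & $k^d$ & $k^d$ & $k^d$\\
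$\ell^{1/(d+1)}\le k\le e^{\ell^{1/d}}$ & $\min\{k^d,\ell\}$ & $(\ell\ln(e+k^{d+1}/\ell))^{d/(d+1)}$ & $\ell^{d/(d+1)}$\\
$k\ge e^{\ell^{1/d}}$ & $\ell$ & $\ell$ & $\ell^{d/(d+1)}$
\end{tabular}
\caption{The order of $D$ in the bound $\sqrt{D/N}$, for fixed $d$. The last two columns are sharp.}
\label{regimes}
\end{table}

Our constants $C_d$ grow quickly with $d$, and we have not determined their best size. For large $d$ and moderate $n$, the dimension-free bounds of \cite{CB} remain numerically smaller.

\section{Approximation properties}
In this section we show that raising the degree does not force the number of projections to grow. No density, compactness or moment assumption is needed. The idea is to find polynomials that classify well with a large margin and whose coefficient vectors stay bounded as $k\to\infty$. Shifting a Gaussian vector by a bounded amount changes probabilities in a way that does not depend on the dimension.

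\begin{theorem}\label{approx}
For every distribution $\nu$ and every $\varepsilon\in(0,1)$ there are $\gamma>0$ and $k_0$ such that
\[
P\Big(\inf_{f\in\mc F_{n,k}}\Rp(f)>BE+\varepsilon\Big)\le e^{-\gamma n}\qquad\text{for all }n\ge1,\ k\ge k_0.
\]
\end{theorem}
\begin{proof}
Let $\mu$ be the law of $\bs X$ and let $f^*$ be a Bayes classifier. We may treat even and odd $k$ separately, so fix the parity of $k$.

\emph{Step 1: homogeneous coordinates.} Put
\[
\bs u=(u_0,\dots,u_d)=\pm(1,x_1,\dots,x_d)/\max\{1,\|\bs x\|_\infty\},
\]
with the sign chosen so that the first coordinate of modulus $1$ equals $1$. Then $u_0^k\phi_k(\bs x)$ lists the monomials of degree exactly $k$ in $\bs u$. The \emph{type} $\tau$ of $\bs x$ consists of the nonempty set $J=\{j:|u_j|=1\}$ and the signs $\tau_j=u_j$ for $j\in J$. There are finitely many types. Within a type, $\bs x$ is a continuous function of $\bs u_{J^c}$.

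Let $H_k(\bs z)$ be the sum of all monomials of degree $k$ in $\bs z$. It is the coefficient of $t^k$ in $\prod_j(1-z_jt)^{-1}$. Partial fractions give two facts for a fixed $\bs z$ with entries in $[-1,1]$. First, $H_k(\bs z)=O(k^{a-1})$ if neither $1$ nor $-1$ occurs more than $a$ times in $\bs z$. Second, if the entries are nonnegative and exactly $a\ge1$ of them equal $1$, then
\[
H_k(\bs z)\sim\frac{k^{a-1}}{(a-1)!}\prod_{z_j<1}(1-z_j)^{-1}.
\]
The second fact applies to $\|u_0^k\phi_k(\bs x)\|_2^2=H_k(u_0^2,\dots,u_d^2)$, with $a=|J|$.

\emph{Step 2: polynomials with bounded coefficient vectors.} For each type $\tau$, fix a polynomial $p_\tau=\sum_\alpha c_\alpha\bs u_{J^c}^\alpha$. For large $k$ define the form of degree $k$
\[
h_{\tau,k}(\bs u)=k^{-(|J|-1)/2}\sum_\alpha c_\alpha\,\bs u_{J^c}^\alpha\,H_{k-|\alpha|}\big((\tau_ju_j)_{j\in J}\big).
\]
Each $H_{k-|\alpha|}$ here has $O(k^{|J|-1})$ monomials, so the coefficient vector of $h_{\tau,k}$ has Euclidean norm bounded in $k$. At a point of type $\tau$,
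\[
\frac{h_{\tau,k}(\bs u)}{\|u_0^k\phi_k(\bs x)\|_2}\longrightarrow p_\tau(\bs u_{J^c})\,w(\bs x),\qquad
w(\bs x)=\Big(\frac{\prod_{j\notin J}(1-u_j^2)}{(|J|-1)!}\Big)^{1/2}>0.
\]
Now take a point of another type $\tau'$, with index set $J'$. The same ratio is $O(k^{a-(|J|+|J'|)/2})$, where $a$ is the larger of the multiplicities of $1$ and $-1$ in $(\tau_j\tau'_j)_{j\in J\cap J'}$. We have $2a\le|J|+|J'|$. Equality would force $J=J'$ and $\tau'=\pm\tau$, and then $\tau'=\tau$ by our sign convention. So the ratio tends to $0$.

Let $\bs h_k$ be the coefficient vector of $\sum_\tau h_{\tau,k}$. We have shown that $L=\sup_k\|\bs h_k\|_2$ is finite and that, at each $\bs x$ of type $\tau$,
\begin{equation}\label{limit}
\frac{\bs h_k\cdot\phi_k(\bs x)}{\|\phi_k(\bs x)\|_2}\longrightarrow\sign(u_0)^k\,p_\tau(\bs u_{J^c})\,w(\bs x).
\end{equation}
The right side depends on $k$ only through its fixed parity.

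\emph{Step 3: a large margin.} Choose $A>0$ so that a standard normal variable exceeds $A$ with probability at most $\varepsilon/4$. Polynomials are dense in $L^1$ of any finite Borel measure on a cube. Approximating $\sign(u_0)^kf^*$ on each type, we can thus choose the $p_\tau$ so that $f^*$ times the limit in \eqref{limit} is positive outside a set of $\mu$-measure less than $\varepsilon/8$. After multiplying all $p_\tau$ by a large constant, this product exceeds $A+1$ outside a set of measure less than $\varepsilon/4$. Hence, for all large $k$,
\[
\mu\big\{\bs x:\ f^*(\bs x)\,\bs h_k\cdot\phi_k(\bs x)\le A\|\phi_k(\bs x)\|_2\big\}\le\varepsilon/4.
\]

\emph{Step 4: removing the shift.} Let $\mc B$ be the set of $\bs a\in\R^{\tilde d}$ with $\mu\{\sign(\bs a\cdot\phi_k)\ne f^*\}\le\varepsilon$, and let $\bs g$ be standard Gaussian. By Step 3, the expected measure of the set where $\sign((\bs g+\bs h_k)\cdot\phi_k)\ne f^*$ is at most $\varepsilon/2$. The Markov and Cauchy--Schwarz inequalities give
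\[
\tfrac12\le P(\bs g+\bs h_k\in\mc B)=E\Big[\mathbf 1_{\mc B}(\bs g)\,e^{\bs h_k\cdot\bs g-\|\bs h_k\|_2^2/2}\Big]\le P(\bs g\in\mc B)^{1/2}e^{L^2/2}.
\]
Each direction therefore lies in $\mc B$ with probability at least $\gamma=e^{-L^2}/4$. Such a direction gives a classifier with population error at most $BE+\varepsilon$, and the $n$ directions are independent.
\end{proof}

\begin{corollary}\label{consistent}
Let $n$ and $k$ tend to infinity with $N$ in any way such that $D_\infty(n,k)=o(N)$. Then $E\,\Rp(\hat f)\to BE$ for every distribution. If $E\,\omega(\bs X)<\infty$, the condition $D_\infty=o(N)$ may be replaced by $\ln n=o(N^{1+1/d})$.
\end{corollary}
\begin{proof}
Since $\hat f$ minimizes the training error,
\begin{equation}\label{erm}
\Rp(\hat f)\le\inf_{f\in\mc F_{n,k}}\Rp(f)+2\Delta_{n,k}.
\end{equation}
Apply Theorems \ref{approx} and \ref{upper}. For the last claim, use $D_\lambda\le(\lambda\ell)^{d/(d+1)}$.
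\end{proof}

\section{Number of projections needed for a smooth regression function}\label{smooth}
The constant $\gamma$ in Theorem \ref{approx} depends on the distribution. Under a smoothness assumption we can be quantitative. Let $\eta(\bs x)=E[Y\mid\bs X=\bs x]$. The next theorem gives the method the usual risk bound of a fully trained polynomial classifier of degree $\min\{k,\ell^{1/(d+1)}\}$.

\begin{theorem}\label{rate}
Let $\beta,L>0$. Suppose that $\bs X\in[-\frac12,\frac12]^d$ and that $\eta$ has a version with $C^\beta$ H\"older norm at most $L$ on this cube. Put $p=\min\{k,\ell^{1/(d+1)}\}$. Then
\[
E\,\Rp(\hat f)-BE\le C\Big(p^{-\beta}+\sqrt{p^d/N}\Big),
\]
where $C$ depends only on $d,\beta,L$. In particular, if $\ell$ is of order $N^{(d+1)/(2\beta+d)}$, the right side is $O(N^{-\beta/(2\beta+d)})$ uniformly over all $k\ge N^{1/(2\beta+d)}$.
\end{theorem}
\begin{proof}
Constants in this proof may depend on $d,\beta,L$, and supremum norms are taken on the cube. We have $\nu\in\mc P_2$ and $D_2\le2p^d$. By \eqref{erm} and Theorem \ref{upper}, it remains to show that $E\inf_{\mc F_{n,k}}\Rp-BE\le Cp^{-\beta}$.

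Let $1\le m\le k$ be an integer. Jackson's theorem gives a polynomial $\psi$ of degree at most $m$ with $\|\psi-\eta\|_\infty\le Cm^{-\beta}$. By Bernstein's growth inequality, a univariate polynomial of degree $m$ that is bounded by $1$ on $[-\frac12,\frac12]$ is bounded by $5^m$ on the unit circle. Applying this in each variable and using Parseval's identity, we see that the coefficient vector of $\psi$ has Euclidean norm at most $e^{C_1m}$ for some $C_1>0$. Let $\bs h\in\R^{\tilde d}$ be the coefficient vector of $e^{-C_1m}\psi$, so $\|\bs h\|_2\le1$. Put
\[
\theta=e^{-C_1m}m^{-\beta},\qquad\mc B=\{\bs a\in\R^{\tilde d}:\ |a_\alpha|\le\theta(3/2)^{|\alpha|}\text{ for all }\alpha\}.
\]
If $\bs g-\bs h\in\mc B$, then
\[
\|e^{C_1m}\bs g\cdot\phi_k-\eta\|_\infty\le m^{-\beta}\sum_\alpha(3/4)^{|\alpha|}+Cm^{-\beta}\le Cm^{-\beta}.
\]
In that case $f=\sign(\bs g\cdot\phi_k)$ differs from $\sign\eta$ only where $|\eta|\le Cm^{-\beta}$. Hence
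\[
\Rp(f)-BE=E\big[|\eta(\bs X)|\,\mathbf 1\{f(\bs X)\ne\sign\eta(\bs X)\}\big]\le Cm^{-\beta}.
\]

Let $\xi$ be standard normal. Since $\mc B$ is symmetric,
\[
P(\bs g-\bs h\in\mc B)=e^{-\|\bs h\|_2^2/2}E\big[\mathbf 1_{\mc B}(\bs g)\cosh(\bs h\cdot\bs g)\big]\ge e^{-1/2}\prod_{\alpha\in\mathbb Z_{\ge0}^d}P\big(|\xi|\le\theta(3/2)^{|\alpha|}\big).
\]
Let $j_0\le Cm$ be the least integer with $\theta(3/2)^{j_0}\ge1$. There are at most $j_0^d$ factors with $|\alpha|<j_0$, and each is at least $\theta/3\ge e^{-Cm}$. For the others we use $-\ln P(|\xi|\le y)\le C/y$, valid for $y\ge1$. Their negative logarithms sum to at most $C\sum_{i\ge0}(j_0+i+1)^{d-1}(2/3)^i\le Cm^{d-1}$. Thus
\[
P(\bs g-\bs h\in\mc B)\ge\exp(-C_2m^{d+1}),
\]
with $C_2$ independent of $k$.

Fix $c\in(0,1]$ with $C_2c^{d+1}\le\frac12$. If $cp<1$, the desired bound is trivial. Otherwise take $m=\lfloor cp\rfloor$. Each direction then lies in $\bs h+\mc B$ with probability at least $e^{-\ell/2}$. All $n=e^{\ell-1}$ directions miss this set with probability at most $\exp(-e^{\ell/2-1})\le C\ell^{-\beta}\le Cp^{-\beta}$. Since $m\ge cp/2$, the proof is complete.
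\end{proof}

The rate $N^{-\beta/(2\beta+d)}$ is minimax optimal for H\"older regression functions without a margin assumption \cite{Yang}. For large $k$, using \eqref{old} in the same argument would give the estimation term $\sqrt{p^{d+1}/N}$, and hence only the rate $N^{-\beta/(2\beta+d+1)}$. The number of projections used here is exponential in a power of $N$, so the result concerns statistical accuracy and not running time.

\end{document}
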